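# DIMENSION-FREE CAUSAL INVERSE REINFORCEMENT LEARNING: A COMPLETE GRAPHICAL CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An apprentice who knows what a task is about should not need to watch every situation before acting well. Causal inverse reinforcement learning (Ruan, Zhang, Di, Bareinboim, 2023) supplies this knowledge as reward features, and uses a causal diagram to evaluate policies from confounded demonstrations. Its guarantees take the demonstration distribution as known. We ask which diagrams allow imitation from a number of demonstrations that does not grow with the domains of the high-dimensional covariates. For imitators with perfect recall we give a complete answer. A polynomial-time graphical test places every problem in one of four regimes. At fixed accuracy and with $k$ features, the number of demonstrations needed is constant, is of order $\log k$, grows at least linearly with the domain size, or is infinite. The second regime consists of exactly the problems where features remove a dependence on the domain size that no feature-blind method, such as behavior cloning, can avoid. There we attain the $O(\varepsilon^{-2}\log k)$ rate of multiplicative-weights apprenticeship learning without known dynamics, a policy class or a value class. When the imitator's sensors adjust for confounding, the same test also decides whether the best possible improvement over the expert is learnable independently of dimension.

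## 1 INTRODUCTION

Imitation learning has two main approaches. *Behavior cloning* (BC) estimates the expert's decision rules. *Inverse reinforcement learning* (IRL) starts from a class of possible rewards and seeks a policy that is competitive for all of them (Abbeel & Ng, 2004). One attraction of IRL is statistical. If the reward is a convex combination of $k$ known features and the dynamics are known, the MWAL algorithm needs $O(\varepsilon^{-2}\log k)$ demonstrations, however many states there are (Syed & Schapire, 2008).

Causal imitation learning allows the expert to act on variables that the imitator never sees. Zhang et al. (2020) and Kumor et al. (2021) determined the diagrams in which imitation remains possible. Ruan et al. (2023) brought IRL to this setting. For a minimal $\pi$-backdoor policy scope, they reduce imitation to a *canonical equation* that MWAL can solve, with the dynamics computed from the demonstration distribution. With finite data these dynamics must be estimated, and MWAL's guarantee need not survive.

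Consider two steps of driving, with camera images $Z_1,Z_2$, binary actions $X_1,X_2$ and diagram $Z_1\to X_1\to Z_2\to X_2$. The reward may depend on all four variables. If no image appears twice, BC has nothing to copy. An IRL agent can still preview an action $x_1$ at a new image. It borrows $Z_2$ from any demonstration with $X_1=x_1$ and evaluates the features on the spliced trajectory.

Now add the arrow $Z_1\to Z_2$. The scope $\{\langle X_1,\{Z_1\}\rangle,\langle X_2,\{Z_2\}\rangle\}$ is still minimal $\pi$-backdoor admissible. Let $Z_1$ be uniform on $d$ values, let $f$ be a random Boolean function, and set $X_1\leftarrow f(Z_1)$ and $Z_2\leftarrow \mathbb 1\{X_1=f(Z_1)\}$. Tell the imitator that the reward is exactly $Z_2$. The expert earns $1$. From $N$ demonstrations, any imitator earns at most $1/2+N/(2d)$ on average, since $f$ is a fair coin at each unseen image.

The canonical equation applies to both diagrams, but only the first is learnable independently of $d$. Which diagrams behave like the first? Our contributions are as follows.

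1. We give a graphical test that answers this question for arbitrary diagrams with latent variables, for imitators with perfect recall (Thm. 1).
2. When the test passes, we attain MWAL's rate from demonstrations alone (Prop. 2). When it fails, every learner needs $\Omega(d)$ demonstrations, even if it knows the reward.
3. We characterize the diagrams in which features make imitation dimension-free while cloning cannot (Cor. 1).
4. For sensors that adjust for confounding, we characterize dimension-free learning of the optimal improvement over the expert (Thm. 2).

Proofs are in Appendix A, and related work is discussed in Appendix B.

### 1.1 PRELIMINARIES

A causal diagram $\mathcal G$ is a directed acyclic graph on variables $\mathbf V$, of which $\mathbf O$ are observed. A bi-directed arrow abbreviates a latent common parent, which is a node of $\mathbf V$. The sets $Pa(\cdot)$, $An(\cdot)$ and $De(\cdot)$ of parents, ancestors and descendants include their arguments. A structural causal model (SCM) gives each node a finite domain and a mechanism that generates it from its parents and independent noise (Pearl, 2000).

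The actions are $\mathbf X=\{X_1,\dots,X_n\}\subseteq\mathbf O$. At step $i$ the imitator may read the *sensors* $\mathbf A_i\subseteq \mathbf O$. We assume perfect recall and temporal order:

$$\mathbf A_i\cup\{X_i\}\subseteq \mathbf A_{i+1}\quad(i<n),\qquad \mathbf A_i\cap De(X_i,\dots,X_n)=\emptyset. \tag{1}$$

A policy $\pi$ is a sequence of rules $\pi_i(x_i\mid\mathbf a_i)$. The intervention $\mathrm{do}(\pi)$ substitutes them for the expert's mechanisms, and the resulting diagram is acyclic by (1). We write $P,\mathbb E_P$ for the expert's regime and $P_\pi,\mathbb E_\pi$ for $\mathrm{do}(\pi)$. A plain $\mathbb E$ averages over the learner's data and randomness. A policy has *scope* $\{\langle X_i,\mathbf Z_i\rangle\}$ if each $\pi_i$ reads only $\mathbf Z_i\subseteq\mathbf A_i$.

## 2 CAUSAL IRL FROM FINITELY MANY DEMONSTRATIONS

An *instance* consists of a diagram, its actions and sensors, a set of *targets* $\mathbf T\subseteq\mathbf O$, and a set of *high-dimensional* variables $\mathbf H\subseteq\mathbf O\setminus\mathbf X$. The other observed variables are *low-dimensional*. Given features $\phi=(\phi^1,\dots,\phi^k)$ that map values of $\mathbf T$ to $[0,1]^k$, define

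$$\Delta(\pi)=\max_{j\le k}\Big(\mathbb E_P[\phi^j(\mathbf T)]-\mathbb E_\pi[\phi^j(\mathbf T)]\Big),\qquad \nu^*=\min_\pi\Delta(\pi). \tag{2}$$

Thus $\Delta(\pi)$ is the largest shortfall of $\pi$ over rewards in the convex hull of the features. In the backdoor setting of Ruan et al. (2023, Thm. 1 and Prop. 1), $\mathbf T$ consists of their effective actions and covariates. Their occupancy measure is the g-formula for $P_\pi(\mathbf T)$, and $\Delta$ is the objective of their canonical equation. We do not assume that a backdoor scope exists.

**Definition 1.** A *learner* receives the instance, the observed domains, the features and $N$ independent draws from $P(\mathbf O)$, and returns a policy $\hat\pi$. The *demonstration complexity* $N^*(\varepsilon,k,m,d)$ is the least $N$ for which some learner guarantees $\mathbb E\,\Delta(\hat\pi)\le\varepsilon$. The guarantee must hold for all lists of $k$ features and all SCMs whose low-dimensional variables have at most $m$ values and whose high-dimensional variables have at most $d$ values.

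An instance is *dimension-free* if $\sup_d N^*(\varepsilon,k,m,d)<\infty$ for all $\varepsilon>0$, $k$ and $m$.

### 2.1 A GRAPHICAL CRITERION

A high-dimensional sensor can behave like a latent variable. Its children may extract something from it that the imitator cannot learn to extract. The features cannot do this, because the imitator knows them. Our test has three levels that reflect this distinction.

**Definition 2.** At level $\ell$, a non-action node $U$ is *$i$-opaque*, or is an *$i$-root*, under the following conditions.

| Level $\ell$ | $U$ is $i$-opaque if | $U$ is an $i$-root if |
|---|---|---|
| 0 | $U\notin\mathbf A_i$ | $U\in\mathbf T\setminus\mathbf A_i$ |
| 1 | $U\notin\mathbf A_i$ or $U\in\mathbf H$ | $U\in\mathbf T\setminus\mathbf A_i$ |
| 2 | $U\notin\mathbf A_i$ or $U\in\mathbf H$ | $U\in(\mathbf T\setminus\mathbf A_i)\cup(\mathbf T\cap\mathbf H)$ |

For $\mathbf D\supseteq\mathbf T$, let $\Gamma_i(\mathbf D)$ be the undirected graph on $\mathbf D\setminus\mathbf X$ that joins $U$ and $W$ whenever $U\to W$ and $U$ is $i$-opaque. Let $\mathbf C_i(\mathbf D)$ be the union of its components that contain an $i$-root. Let $\mathbf K_i(\mathbf D)$ be the set of $i$-opaque nodes in $\mathbf C_i(\mathbf D)$.

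Informally, a node of $\mathbf K_i$ can share with the reward a secret that the imitator cannot know at step $i$.

> **Algorithm 1: TEST$_\ell$**
>
> Set $\mathbf D=\mathbf T$. Apply the following rules, one node at a time, until neither has any effect. Then return PASS.
>
> **(R1)** Add to $\mathbf D$ a parent of a non-action node of $\mathbf D$.
>
> **(R2)** Suppose $X_i\in\mathbf D$ and $W\in An(X_i)$ has a parent in $\mathbf K_i(\mathbf D)$. If $W$ is an action, return FAIL. Otherwise add $W$ to $\mathbf D$.

There are at most $|\mathbf V|$ additions, so the test runs in polynomial time. The sets $\mathbf C_i(\mathbf D)$ and $\mathbf K_i(\mathbf D)$ grow with $\mathbf D$ and $\ell$, and shrink with $i$. If one run passes, every run at the same or a lower level therefore stays inside its final set and passes too. So the four cases below are exclusive and exhaustive.

**Theorem 1.** *Fix an instance and $\varepsilon\in(0,1)$.*

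1. *If TEST$_2$ passes, then $N^*=O(\varepsilon^{-2})$, uniformly in $k$ and $d$.*
2. *If TEST$_1$ passes and TEST$_2$ fails, then $N^*=O(\varepsilon^{-2}\log 2k)$, uniformly in $d$, and $N^*=\Omega(\min\{d,\log k\})$.*
3. *If TEST$_0$ passes and TEST$_1$ fails, then $N^*$ is finite, but $N^*=\Omega(d)$ already for $k=1$.*
4. *If TEST$_0$ fails, then $N^*=\infty$ already for $k=1$.*

*Constants in the upper bounds depend only on the instance and $m$. The lower bounds hold for $m,d\ge m_0$, where $m_0$ and their constants depend only on the instance and $\varepsilon$. In particular, the instance is dimension-free if and only if TEST$_1$ passes.*

In the first driving example, let all four variables be targets and let each action see its predecessors. At level 1 we get $\mathbf K_1=\{Z_2\}$ and $\mathbf K_2=\emptyset$, so the test passes. At level 2, $Z_1$ is a root and a parent of $X_1$, so the test fails. Adding $Z_1\to Z_2$ puts $Z_1$ in $\mathbf K_1$ already at level 1, which moves the instance from regime 2 to regime 3.

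### 2.2 IMITATION BY SPLICING DEMONSTRATIONS

Suppose the test passes at level 1 or 2, with final sets $\mathbf D,\mathbf C_i,\mathbf K_i$. We fix the actions outside $\mathbf D$ to arbitrary values. In the upper bounds, $X_1,\dots,X_n$ denote the actions in $\mathbf D$, renumbered in order, while $\mathbf X$ still denotes all actions. If $\mathbf D$ contains no action, it is closed under parents and every policy has zero gap. Otherwise define

$$\mathbf B_i=Pa(\mathbf C_i)\setminus(\mathbf K_i\cup\mathbf X),\qquad \mathbf Z_i=\mathbf B_i\cup\big(\mathbf T\setminus(\mathbf K_i\cup\mathbf X)\big)\cup\{X_1,\dots,X_{i-1}\},$$

$$\mathbf S_i=\mathbf B_i\cup\{X_1,\dots,X_i\},\qquad \mathbf R_i=\mathbf Z_{i+1}\setminus(\mathbf Z_i\cup\{X_i\}).$$

Here $\mathbf B_{n+1}=\mathbf K_{n+1}=\emptyset$, so $\mathbf Z_{n+1}\supseteq\mathbf T$. We view $\mathbf Z_i$ as a state and $\mathbf R_i$ as the variables revealed next. Both may be high-dimensional, but the transition depends only on $\mathbf S_i$.

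**Lemma 1.** *For $i\le n$, we have $\mathbf Z_i\subseteq\mathbf A_i$, and $\mathbf S_i$ is low-dimensional. At level 2, $\mathbf Z_i$ is also low-dimensional. Moreover, the non-action mechanisms determine a distribution $\kappa_0$ and kernels $\kappa_i$ with the following property. Under the expert, and under every policy with scope $\{\langle X_i,\mathbf Z_i\rangle\}$, the law of $\mathbf Z_1$ is $\kappa_0$ and the conditional law of $\mathbf R_i$ given $(\mathbf Z_i,X_i)$ is $\kappa_i(\cdot\mid\mathbf S_i)$.*

Let $J\le m^{|\mathbf O|}$ be the maximum over $i\le n$ of the number of joint values of the low-dimensional variables in $\mathbf Z_i\cup\{X_i\}$.

**Proposition 1.** *If TEST$_2$ passes, the empirical conditional distributions of $X_i$ given $\mathbf Z_i$ form a policy with $\mathbb E\,\Delta(\hat\pi)\le n\sqrt{J/N}$.*

At level 1 we build value functions by splicing, and choose actions by multiplicative weights.

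> **Algorithm 2: SPLICED MWAL**
>
> Divide the demonstrations into $2n$ batches of size $b=\lfloor N/2n\rfloor$. Set $v_{n+1}=\phi$ and $\beta(c)=\sqrt{\log(kJb/c)/(2c)}$. For $i=n,\dots,1$, use a fresh batch in each of steps 1 and 2.
>
> 1. **Splice.** Given $(\mathbf z,x)$, let $\mathbf s$ be its $\mathbf S_i$-part. Let $\mathbf r^1,\dots,\mathbf r^c$ be the values of $\mathbf R_i$ in the demonstrations with $\mathbf S_i=\mathbf s$. Set $Q_i(\mathbf z,x)=0$ if $c=0$. Otherwise set, coordinatewise,
> $$Q_i(\mathbf z,x)=\Big[\frac1c\sum_{l=1}^c v_{i+1}(\mathbf z,x,\mathbf r^l)-\beta(c)\Big]_+ .$$
> 2. **Reweight.** For the $t$-th demonstration $(\mathbf z^t,x^t)$, $t=1,\dots,b$, form the probability vector $\lambda_t^j\propto\exp\big(\sqrt{2\log(2k)/b}\,\sum_{u<t}g_u^j\big)$. Let $\pi^t(\mathbf z)\in\arg\max_x\lambda_t\cdot Q_i(\mathbf z,x)$ and $g_t=Q_i(\mathbf z^t,x^t)-Q_i(\mathbf z^t,\pi^t(\mathbf z^t))$.
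> 3. Let $\hat\pi_i$ be the uniform mixture of $\pi^1,\dots,\pi^b$. Set $v_i(\mathbf z)=\sum_x\hat\pi_i(x\mid\mathbf z)Q_i(\mathbf z,x)$.

These functions are evaluated on demand at the states encountered. No high-dimensional domain is enumerated.

**Proposition 2.** *If TEST$_1$ passes, Alg. 2 achieves $\mathbb E\,\Delta(\hat\pi)\le\varepsilon$ from $N=O\big(n^3J\varepsilon^{-2}\log(2kJ)\big)$ demonstrations, with an absolute constant. No positivity assumption is needed.*

The same bound applies to any class of $[0,1]$-valued rewards or discriminators with a uniform $\varepsilon$-cover of size $k$, at an additional loss of $2\varepsilon$.

### 2.3 NECESSITY OF THE CRITERION

The lower bounds have two steps. The first turns a failed test into a model in which the expert relays a secret to the reward. Parts of the evidence may have to pass through the imitator's own actions, so we authenticate them. Each variable in this model is a tuple of coordinates, some of which are marked as *sealed*.

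**Lemma 2.** *Suppose TEST$_\ell$ fails, and let $\eta>0$. There are an SCM $M_0$, a set of sealed coordinates of nodes in $\mathbf H$, and a function $\phi_0(\mathbf T)\in\{0,1\}$ such that:*

1. *$\phi_0=1$ almost surely under the expert;*
2. *$\mathbb E_\pi[\phi_0]\le\eta$ for every policy that ignores the sealed coordinates;*
3. *$\phi_0$ ignores the sealed coordinates if $\ell\le1$, and none are sealed if $\ell=0$.*

The second step uses the large domains to encrypt the sealed coordinates. Let $m_0\ge2$ bound the domain sizes of $M_0$.

**Lemma 3.** *In the setting of Lem. 2, let $L\ge1$ be an integer. There is a family of at most $m_0^{L|\mathbf H|}$ pairs $(M_f,\phi_f)$ on common domains, of size at most $m_0L$ in $\mathbf H$ and $m_0$ elsewhere, in which the expert always obtains $\phi_f=1$. If $f$ is drawn uniformly and $\hat\pi$ depends on $f$ only through $N$ demonstrations from $M_f$, then*

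$$\mathbb E\,\mathbb E_{\hat\pi}[\phi_f]\le\eta+|\mathbf H|N/L. \tag{3}$$

*If $\ell\le1$, then $\phi_f$ does not depend on $f$.*

Call a learner *feature-blind* if its output does not depend on $\phi$. Cloning methods are feature-blind, as is distribution matching with an unrestricted discriminator.

**Corollary 1.** *A dimension-free feature-blind learner exists if and only if TEST$_2$ passes. Otherwise every feature-blind learner needs $\Omega(d)$ demonstrations. Hence knowing the features removes the dependence on $d$ exactly in regime 2.*

## 3 CAUSAL IRL BEYOND THE EXPERT'S PERFORMANCE

Informative features can make $\nu^*$ negative, so that the imitator can outperform the expert. We now ask when $\nu^*$ itself can be approached independently of $d$.

Say that the sensors *adjust for confounding* if, in every SCM, the cloned policy $P(x_i\mid\mathbf a_i)$ reproduces the expert's joint law of $\mathbf A_n\cup\mathbf X\cup\mathbf T$. This is the usual setting of the g-formula (Robins, 1986). Call a model *$\gamma$-positive* if every joint value of its low-dimensional variables has probability at least $\gamma$. Let $\mathcal G_{\mathbf A}$ be the diagram obtained by replacing the parents of each $X_i$ with $\mathbf A_i$.

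**Theorem 2.** *Suppose the sensors adjust for confounding, and let $\varepsilon\in(0,1)$.*

1. *If TEST$_1$ passes on $\mathcal G_{\mathbf A}$, some learner guarantees $\mathbb E\,\Delta(\hat\pi)\le\nu^*+\varepsilon$ on all $\gamma$-positive models from $O(\varepsilon^{-4}\log 2k)$ demonstrations. The constant depends only on the instance and $\gamma$.*
2. *If TEST$_1$ fails on $\mathcal G_{\mathbf A}$, there is $\gamma>0$ for which this guarantee requires $\Omega(d)$ demonstrations, already for $k=1$.*

For example, take $Z\to W\leftarrow X$ with $\mathbf T=\{W\}$ and $\mathbf A_1=\mathbf H=\{Z\}$. The expert ignores $Z$ and TEST$_2$ passes, so matching the expert takes $O(\varepsilon^{-2})$ demonstrations. The diagram $\mathcal G_{\mathbf A}$ contains $Z\to X$ and fails TEST$_1$. Optimal improvement therefore takes $\Omega(d)$ demonstrations.

## 4 EXAMPLES

Each row below adds to the diagram $Z_1\to X_1\to Z_2\to X_2$, with $\mathbf A_1=\{Z_1\}$ and $\mathbf A_2=\{Z_1,X_1,Z_2\}$. The variable $B$ is low-dimensional and is added to both sensor sets. The variable $Z_3$ is low-dimensional and recorded in the demonstrations, but is not a sensor.

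| | Added to the diagram | $\mathbf T$ | $\mathbf H$ | Demonstrations at fixed $\varepsilon$ and large $d$ |
|---|---|---|---|---|
| (a) | nothing | $Z_1,X_1,Z_2,X_2$ | $Z_1,Z_2$ | $\Theta(\log k)$ |
| (b) | $Z_1\to Z_2$ or $Z_1\leftrightarrow Z_2$ | same | $Z_1,Z_2$ | $\Omega(d)$ |
| (c) | $Z_1\to B\to Z_2$ | same | $Z_1,Z_2$ | $\Theta(\log k)$ |
| (d) | $X_1\leftrightarrow Z_2$ | same | $Z_1,Z_2$ | $\infty$ |
| (e) | $Z_1\to Z_2$, isolated $Z_3$ | $X_2,Z_3$ | $Z_1$ | $O(1)$ |
| (f) | $Z_1\to Z_2\leftrightarrow Z_3$ | $X_2,Z_3$ | $Z_1$ | $\Omega(d)$ |

In (c), the variable $B$ is unnecessary for backdoor adjustment. Yet if it is dropped from the sensors, it becomes opaque and the instance moves to regime 3. Discarding covariates to obtain a minimal scope can therefore have an unbounded statistical cost.

Rows (e) and (f) show the role of (R2). In both, the image $Z_1$ affects the targets only through $X_2$. In (f), the confounder forces the imitator to rely on $Z_2$. It must then produce $Z_2$ correctly, which requires understanding the image.

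## 5 CONCLUSION

The causal diagram determines whether reward features make offline imitation dimension-free, and the criterion can be checked in polynomial time. Our bounds are tight in their dependence on $k$ in regime 2. We do not claim optimal dependence on $\varepsilon$ or on the size of the diagram, and $J$ and $m_0$ can be large. The results do not cover imitators that are required to forget. Nor do they cover front-door versions of the canonical equation, whose occupancy measure is not an interventional distribution.

## A PROOFS

### A.1 PROOF OF LEMMA 1

**The sets.** By (R1), $\mathbf B_i\subseteq\mathbf D$. An $i$-opaque node of $Pa(\mathbf C_i)$ lies in $\mathbf C_i$, and hence in $\mathbf K_i$. So no node of $\mathbf B_i$ is $i$-opaque, which means $\mathbf B_i\subseteq\mathbf A_i\setminus\mathbf H$. Every $i$-root lies in $\mathbf K_i$. Hence $\mathbf T\setminus(\mathbf K_i\cup\mathbf X)$ is contained in $\mathbf A_i$, and at level 2 it avoids $\mathbf H$. With (1), this proves the first assertions.

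We also have
$$\mathbf Z_i\cap\mathbf K_i=\emptyset,\qquad \mathbf R_i\subseteq\mathbf K_i. \tag{4}$$
The first relation is immediate. For the second, a node of $\mathbf R_i$ is a non-action node outside $\mathbf Z_i$. It lies in $\mathbf T$ or in $\mathbf B_{i+1}\subseteq Pa(\mathbf C_i)$. In either case it can be missing from $\mathbf Z_i$ only by belonging to $\mathbf K_i$.

**The kernels.** For $0\le i\le n$, let $\mathbf F_i=\mathbf D\setminus De(X_{i+1},\dots,X_n)$, with descendants taken in $\mathcal G$. By (1), $\mathbf F_i$ contains $\mathbf Z_1,\dots,\mathbf Z_{i+1}$, and its actions are exactly $X_1,\dots,X_i$. By (R1), it contains the parents of each of its non-action nodes. In particular, $\mathbf F_0$ is closed under parents and has no actions. So the law of $\mathbf Z_1$ is determined by the non-action mechanisms.

Fix $i\ge1$. Consider the expert or a policy with the stated scope, and let $\mathbf E$ be the set of ancestors of $\mathbf F_i$ in the diagram of that regime. For a policy, $\mathbf E=\mathbf F_i$. For the expert, $\mathbf E\cap\mathbf D=\mathbf F_i$.

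We claim that every $W\in\mathbf E$ with a parent in $\mathbf K_i$, in that diagram, belongs to $\mathbf C_i$. For a non-action node of $\mathbf D$ this follows from Def. 2. No other node of $\mathbf E$ has such a parent:

- Under a policy, any other node is an action $X_j$ with $j\le i$. Its parents $\mathbf Z_j$ avoid $\mathbf K_j\supseteq\mathbf K_i$ by (4).
- Under the expert, suppose $W$ is an action or lies outside $\mathbf D$. Follow a directed path from $W$ to $\mathbf F_i$ up to its first node in $\mathbf D$, possibly $W$ itself. By (R1) that node is an action. It lies in $\mathbf F_i$, so it is some $X_j$ with $j\le i$. If $W$ had a parent in $\mathbf K_i\subseteq\mathbf K_j$, rule (R2) would fail or add a new node, a contradiction.

The law of $\mathbf E$ is the product of the conditional distributions of its nodes given their parents. By the claim, every factor involving $\mathbf K_i\cap\mathbf E=\mathbf K_i\cap\mathbf F_i$ belongs to a node of $\mathbf C_i\cap\mathbf F_i$. These are non-action nodes, and the product of their factors is a function of $\mathbf K_i\cap\mathbf F_i$ and $\mathbf S_i$ alone. Normalizing this product gives the conditional law of $\mathbf K_i\cap\mathbf F_i$ given $\mathbf E\setminus\mathbf K_i$. This law depends only on $\mathbf S_i$ and is the same in all the regimes considered.

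By (4), $\mathbf R_i\subseteq\mathbf K_i\cap\mathbf F_i$ and $\mathbf S_i\subseteq\mathbf Z_i\cup\{X_i\}\subseteq\mathbf E\setminus\mathbf K_i$. So the marginal of this law on $\mathbf R_i$ is the required $\kappa_i$. Values of $\mathbf S_i$ with zero normalizer never occur, and we define $\kappa_i$ arbitrarily there. ∎

### A.2 PROOF OF PROPOSITION 1

Let $\hat P$ be the empirical distribution and $\delta_i=\mathrm{TV}(\hat P(\mathbf Z_i,X_i),P(\mathbf Z_i,X_i))$. Cauchy–Schwarz gives $\mathbb E\delta_i\le\frac12\sqrt{J/N}$. By the triangle inequality through $\hat P(\mathbf Z_i,X_i)$, the law $P(\mathbf z_i)\hat\pi_i(x_i\mid\mathbf z_i)$ is within $2\delta_i$ of $P(\mathbf z_i,x_i)$. By Lem. 1, both regimes pass from $(\mathbf Z_i,X_i)$ to $\mathbf Z_{i+1}$ through the same kernel. Hence
$$\mathrm{TV}\big(P_{\hat\pi}(\mathbf Z_{i+1}),P(\mathbf Z_{i+1})\big)\le \mathrm{TV}\big(P_{\hat\pi}(\mathbf Z_i),P(\mathbf Z_i)\big)+2\delta_i .$$
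The initial laws agree and $\mathbf T\subseteq\mathbf Z_{n+1}$, so $\Delta(\hat\pi)\le2\sum_i\delta_i$. ∎

### A.3 PROOF OF PROPOSITION 2

We use two standard facts (Cesa-Bianchi & Lugosi, 2006). Let $g_1,\dots,g_b\in[-1,1]^k$ be an adapted sequence with conditional means $\bar g_t$, and define $\lambda_t$ as in Alg. 2. The regret bound for exponential weights gives $\max_j\sum_t g_t^j\le\sum_t\lambda_t\cdot g_t+\sqrt{2b\log 2k}$. Hoeffding's lemma gives $\mathbb E\max_j\sum_t(\bar g_t^j-g_t^j)\le\sqrt{2b\log 2k}$. Together they yield
$$\mathbb E\max_j\frac1b\sum_t\bar g^j_t\le\mathbb E\,\frac1b\sum_t\lambda_t\cdot g_t+2\sqrt{\frac{2\log 2k}{b}}. \tag{5}$$

All vector inequalities below are coordinatewise. By induction, $Q_i$ and $v_i$ take values in $[0,1]^k$.

**Splicing error.** Put $\bar Q_i(\mathbf z,x)=\sum_{\mathbf r}\kappa_i(\mathbf r\mid\mathbf s)\,v_{i+1}(\mathbf z,x,\mathbf r)$, and let $c$ be the count in step 1. If $c\ge1$, let $\xi$ be the sup-norm distance between $\bar Q_i(\mathbf z,x)$ and the empirical average in that step. Set
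$$e_i(\mathbf z,x)=(\xi-\beta(c))_+,\qquad u_i(\mathbf s)=\min\{1,2\beta(c)\}.$$
If $c=0$, set $e_i=0$ and $u_i=1$. In both cases
$$\bar Q_i-u_i-e_i\le Q_i\le\bar Q_i+e_i. \tag{6}$$

The function $v_{i+1}$ is independent of the current batch. Given the values of $\mathbf S_i$ in the batch, Lem. 1 shows that $\mathbf r^1,\dots,\mathbf r^c$ are independent draws from $\kappa_i(\cdot\mid\mathbf s)$. For each fixed $(\mathbf z,x)$ and $c\ge1$, Hoeffding's inequality therefore gives
$$\mathbb E[e_i(\mathbf z,x)\mid c]\le\int_0^\infty 2k\,e^{-2c(\beta(c)+y)^2}dy\le\frac{2c}{Jb}\cdot\frac1{\sqrt c}\le\frac{2}{J\sqrt b}. \tag{7}$$
In particular, $\mathbb E\,\mathbb E_P[e_i]\le2/\sqrt b$.

The law $P_{\hat\pi}$ depends on the data, so it needs a separate argument. Let $\mu$ be the policy that chooses $X_1,\dots,X_n$ uniformly. The actions $X_1,\dots,X_i$ have at most $J$ joint values. Induction with Lem. 1 gives $P_{\hat\pi}(\mathbf z_i,x_i)\le J\,P_\mu(\mathbf z_i,x_i)$. Since $\mu$ is fixed, (7) yields $\mathbb E\,\mathbb E_{\hat\pi}[e_i]\le2/\sqrt b$.

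Next let $p=P(\mathbf s)>0$. Chebyshev's inequality gives $\Pr(c<bp/2)\le4/(bp)$. When $c\ge bp/2$, we have $\beta(c)\le\sqrt{\log(2kJ/p)/(bp)}$. Sum over $\mathbf s$, apply Cauchy–Schwarz, and use that the entropy of $\mathbf S_i$ is at most $\log J$. This gives
$$\mathbb E\,\mathbb E_P[u_i]\le\frac{4J}b+2\sqrt{\frac{J\log(2kJ^2)}{b}}. \tag{8}$$

**Reweighting error.** Condition on $Q_i$. The choice of $\pi^t$ ensures $\lambda_t\cdot g_t\le0$. Also $\frac1b\sum_t\bar g_t=\mathbb E_P[Q_i(\mathbf Z_i,X_i)-v_i(\mathbf Z_i)]$. Let $\omega_i$ be the largest coordinate of this vector. By (5), $\mathbb E\,\omega_i\le2\sqrt{2\log(2k)/b}$.

**Summing the errors.** Lem. 1 and (6) give
$$\mathbb E_P[v_{i+1}]=\mathbb E_P[\bar Q_i]\le\mathbb E_P[v_i]+\omega_i+\mathbb E_P[u_i+e_i],$$
$$\mathbb E_{\hat\pi}[v_{i+1}]=\mathbb E_{\hat\pi}[\bar Q_i]\ge\mathbb E_{\hat\pi}[v_i]-\mathbb E_{\hat\pi}[e_i].$$
The two expectations of $v_1$ agree, and $v_{n+1}=\phi$. Therefore
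$$\Delta(\hat\pi)\le\sum_{i=1}^n\big(\omega_i+\mathbb E_P[u_i+e_i]+\mathbb E_{\hat\pi}[e_i]\big). \tag{9}$$
For $b\ge J$, the right side has expectation $O\big(n\sqrt{J\log(2kJ)/b}\big)$. Since $b=\lfloor N/2n\rfloor$, the proposition follows. ∎

### A.4 PROOF OF LEMMA 2

We return to the original numbering of the actions. Fix a failing run, and order the nodes of its final set $\mathbf D$ by time of insertion, with the targets first.

All coordinates take values in a finite field $\mathbb F$ of size $q$. Initially no node has a coordinate. Two recursive procedures append coordinates and define *estimates* and *checks*. Estimates are functions of $\mathbf T$, and checks are equations between them. Every new coordinate is either a *key*, drawn uniformly and independently, or a function of earlier coordinates of its node and that node's parents.

**SHARE$(U,i)$.** This procedure is used for an application of (R2) with parent $U\in\mathbf K_i(\mathbf D')$, where $\mathbf D'$ is the set at that moment. Choose a simple path $U=U_1,\dots,U_h$ in $\Gamma_i(\mathbf D')$ that ends at an $i$-root. Append fresh keys as follows:

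- $\sigma_0$ to $U_1$;
- $\sigma_j$ to the tail of the arrow joining $U_j$ and $U_{j+1}$, for $1\le j<h$;
- $\sigma_h$ to $U_h$.

Each $U_j$ can compute $\alpha_j=\sigma_{j-1}-\sigma_j$. Call REPORT$(U_j,\alpha_j)$ to obtain $\hat\alpha_j$. Return the key $\sigma_0$ and the estimate $\hat\sigma_0=\sigma_h+\sum_j\hat\alpha_j$.

If $\ell\ge1$, seal those of $\sigma_0,\dots,\sigma_{h-1}$ that are held by nodes of $\mathbf H$. If $\ell=2$, also seal $\sigma_h$ when $U_h\in\mathbf H$. All holders are $i$-opaque and $U_h$ is an $i$-root, so Def. 2 gives:

$(*)$ Every key of this call is sealed or is held by a node outside $\mathbf A_i$.

**REPORT$(W,\alpha)$.** Here $W\in\mathbf D$, and $\alpha$ is a quantity that $W$ can compute. It is always a non-key coordinate or one of the differences above. If $W$ is an action, $\alpha$ is already a coordinate of $W$. Otherwise, first append $\alpha$ to $W$ as a new coordinate. There are three cases.

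1. If $W\in\mathbf T$, return that coordinate as $\hat\alpha$.
2. If (R1) added $W$ as a parent of the non-action node $W'$, call REPORT at $W'$ on that coordinate and return the result.
3. If (R2) added $W$ with index $i$ and parent $U$, then $W$ is not an action. Call SHARE$(U,i)$ twice, obtaining keys $\sigma,\zeta$ and estimates $\hat\sigma,\hat\zeta$. Append the *tag* $\tau=\sigma\alpha+\zeta$ to $W$. Copy $(\alpha,\tau)$ along a directed path from $W$ to $X_i$, using new coordinates, and let $(\alpha',\tau')$ be the copies at $X_i$. Call REPORT at $X_i$ on each of them. Add the check $\hat\tau'=\hat\sigma\hat\alpha'+\hat\zeta$, and return $\hat\alpha=\hat\alpha'$.

Every nested REPORT is at a node inserted earlier, so the recursion terminates.

The run failed at an action $W\in An(X_i)$ with a parent $U\in\mathbf K_i(\mathbf D)$, where $X_i\in\mathbf D$. To start the construction, call SHARE$(U,i)$ to obtain a key $\chi$ and its estimate $\hat\chi$. Let the expert copy $\chi$ to $W$, and then along a directed path to a coordinate $\chi'$ of $X_i$. Call REPORT$(X_i,\chi')$ and add the check $\hat\chi'=\hat\chi$. This defines $M_0$. Let $\phi_0$ indicate that all checks hold. The number $c_0$ of checks does not depend on $q$.

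**Assertions 1 and 3.** Under the expert all copies are faithful. By induction all estimates are correct, and all checks hold. The only keys that $\phi_0$ reads are the terminal keys $\sigma_h$, which are unsealed for $\ell\le1$. Nothing is sealed for $\ell=0$.

**Assertion 2.** Take a policy that ignores sealed coordinates. It chooses every coordinate of every action. By conditioning on its randomness we may assume it is deterministic, so an execution is determined by the keys.

Say that a call in case 3 is *forged* if $\alpha'\ne\alpha$ and $\tau'=\sigma\alpha'+\zeta$. Suppose all checks hold and no call is forged. Induction on the recursion shows that every estimate equals the actual value of its quantity. The last check then gives $\chi'=\chi$. It therefore suffices to show that each forgery, and the event $\chi'=\chi$, has probability at most $1/q$.

Fix a call in case 3, with index $i$. For $\delta\in\mathbb F$, define a map $\Phi_\delta$ on key assignments. It adds $\delta$ to each of the keys $\sigma_0,\dots,\sigma_h$ of the SHARE call that returned $\sigma$. It subtracts $\delta\alpha$ from each of the corresponding keys of the call that returned $\zeta$, where $\alpha$ has its value in the original execution. All other keys are left alone.

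Let $\mathbf F=\mathbf V\setminus De(X_{i+1},\dots,X_n)$. By (1), $\mathbf F$ contains $W$ and $X_i$, and is closed under parents in the diagram of the policy. We claim that $\Phi_\delta$ changes no coordinate in $\mathbf F$ except the shifted keys. Argue in topological order, and within a node in order of creation.

- The actions in $\mathbf F$ are $X_1,\dots,X_i$. They read no shifted key, by $(*)$ and (1).
- Non-action mechanisms read the shifted keys only in the differences of the two SHARE calls and in the tag $\tau$. The differences are unchanged.
- The quantity $\alpha$ is a non-key coordinate or a difference of keys from another call, so it is unchanged. The tag becomes $(\sigma+\delta)\alpha+\zeta-\delta\alpha=\tau$.

This proves the claim.

Since $\alpha$ is invariant, $\Phi_\delta\Phi_{\delta'}=\Phi_{\delta+\delta'}$. The equally likely key assignments thus split into orbits of size $q$. Along an orbit, $\alpha,\alpha',\tau'$ are constant, while $\tau'-\sigma\alpha'-\zeta$ changes by $\delta(\alpha-\alpha')$. So at most one point of each orbit is forged.

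For the event $\chi'=\chi$, add $\delta$ to each key of the initial SHARE call. Apart from the differences, the only mechanism of $M_0$ that read these keys was that of the action $W$, and the policy has replaced it. The same induction shows that $\chi'$ is unchanged while $\chi$ ranges over $\mathbb F$.

Hence $\mathbb E_\pi[\phi_0]\le c_0/q$. Choose $q\ge c_0/\eta$. ∎

### A.5 PROOF OF LEMMA 3

For $U\in\mathbf H$, let $y_U$ be its vector of sealed coordinates, with values in the vector space $\Sigma_U$. Let $f$ be a collection of functions $f_U:\{1,\dots,L\}\to\Sigma_U$. There are at most $m_0^{L|\mathbf H|}$ such collections.

In $M_f$, node $U$ draws an independent uniform index $\iota_U$ and stores $(\iota_U,\;y_U+f_U(\iota_U))$ in place of $y_U$. Each mechanism recovers the sealed coordinates of its parents using $f$, and then acts as in $M_0$. Define $\phi_f$ from $\phi_0$ in the same way. The expert obtains $\phi_f=1$. If $\ell\le1$, then $\phi_f$ reads only unsealed coordinates and does not depend on $f$.

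Draw $f$ uniformly. Condition on the learner's randomness and on the complete demonstration episodes, including their sealed values. This fixes $\hat\pi$ and at most $N$ entries of each $f_U$. The other entries remain independent and uniform.

In a new episode, all indices are unseen with probability at least $1-|\mathbf H|N/L$. Condition on any such indices. Each $y_U+f_U(\iota_U)$ is then uniform, and independent of the underlying value of $U$ and of everything generated before it. The episode is therefore distributed as an episode of $M_0$ in which $\hat\pi$ is shown independent uniform values in place of the encrypted coordinates. Conditional on those values, this is a policy that ignores the sealed coordinates. Lem. 2 bounds its value by $\eta$, which proves (3). ∎

### A.6 PROOFS OF THEOREM 1 AND COROLLARY 1

The upper bounds in cases 1 and 2 are Props. 1 and 2. For finiteness in case 3, replace $\mathbf H$ with the empty set, so that all levels coincide with level 0. Then apply Prop. 1 with $\max\{m,d\}$ in place of $m$.

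For the lower bounds take $\eta=(1-\varepsilon)/2$. In case 4, Lem. 2 gives a model in which every policy has $\Delta\ge1-\eta>\varepsilon$.

In cases 2 and 3 two levels disagree, so $\mathbf H\ne\emptyset$. Consider a learner that depends on $f$ only through the demonstrations and has expected shortfall at most $\varepsilon$ on $\phi_f$ in every $M_f$. By (3),
$$N\ge\frac{(1-\varepsilon)L}{2|\mathbf H|}. \tag{10}$$

In case 3, apply Lem. 3 at level 1 with $L=\lfloor d/m_0\rfloor$. The single feature does not depend on $f$, so (10) applies.

In case 2, apply Lem. 3 at level 2 with
$$L=\Big\lfloor\min\Big\{\frac d{m_0},\frac{\log k}{|\mathbf H|\log m_0}\Big\}\Big\rfloor,$$
which is at least $1$ for large $d$ and $k$. Give the learner the list of all $\phi_f$, with repetitions to reach length $k$. This list does not depend on the true $f$, and $\Delta(\hat\pi)$ is at least the shortfall on the true $\phi_f$. Again (10) applies. This proves Thm. 1.

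For Cor. 1, the learner of Prop. 1 is feature-blind. If TEST$_2$ fails, apply Lem. 3 at level 2 with $L=\lfloor d/m_0\rfloor$ and the single feature $\phi_f$. A feature-blind learner does not use this feature, so (3) holds. It gives (10) if $\mathbf H\neq\emptyset$, and rules out every $N$ otherwise. ∎

### A.7 PROOF OF THEOREM 2

**Upper bound.** Replace the expert with its cloned policy. This gives an SCM with diagram $\mathcal G_{\mathbf A}$, the same function $\Delta$, and the same law of $\mathbf A_n\cup\mathbf X\cup\mathbf T$. We use no other variables, so we may work in this model. Every policy is a possible expert in $\mathcal G_{\mathbf A}$. Hence Lem. 1 holds, with the same kernels, for all policies.

We first show that Alg. 2 with a single feature $r$ approximately maximizes $\mathbb E_\pi[r]$. With $k=1$ its rules are greedy, so $Q_i\le v_i$ pointwise. The derivation of (9) therefore applies with an optimal policy $\pi^\circ$ in place of the expert and with $\omega_i$ omitted. The bound (7) is unchanged. Every value of $\mathbf S_i$ has probability at least $\gamma$ under $P$, so $\mathbb E_{\pi^\circ}[u_i]\le\gamma^{-1}\mathbb E_P[u_i]$. Also $J\le1/\gamma$. By (8), $O(\varepsilon^{-2})$ demonstrations give expected suboptimality at most $\varepsilon$.

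Now run exponential weights for $b=\lceil\varepsilon^{-2}\log 2k\rceil$ rounds, using fresh demonstrations throughout. Round $t$ has three steps.

1. Compute a policy $\pi^t$ as above for the reward $\lambda_t\cdot\phi$.
2. Simulate an episode of $\pi^t$. Take $\mathbf Z_1$ from a demonstration. At step $i$, examine $\lceil\gamma^{-1}\log(n/\varepsilon)\rceil$ demonstrations and copy $\mathbf R_i$ from the first with the required value of $\mathbf S_i$. Let $\psi_t$ be the resulting feature vector, or $0$ if some step finds no match.
3. Let $g_t$ be the feature vector of one more demonstration minus $\psi_t$.

Write $G(\pi)=\mathbb E_P[\phi]-\mathbb E_\pi[\phi]$. With an unlimited supply of demonstrations, the simulated targets would have law $P_{\pi^t}(\mathbf T)$ by Lem. 1. The limit changes the outcome with probability at most $\varepsilon$. So, given the past and $\pi^t$,
$$G(\pi^t)\le\bar g_t\le G(\pi^t)+\varepsilon .$$
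Since $\min_\pi\lambda_t\cdot G(\pi)\le\nu^*$, we get $\mathbb E[\lambda_t\cdot g_t]\le\nu^*+2\varepsilon$. By (5), the uniform mixture of $\pi^1,\dots,\pi^b$ has expected gap at most $\nu^*+5\varepsilon$. Under perfect recall, a mixture of policies induces the same law as a single policy that can be computed from it (Kuhn, 1953). Each round uses $O(\varepsilon^{-2})$ demonstrations, and rescaling $\varepsilon$ completes the proof.

**Lower bound.** Apply Lem. 2 to $\mathcal G_{\mathbf A}$ at level 1 with $\eta=(1-\varepsilon)/4$. The expert of $M_0$ is now itself a policy, with value $1$.

Modify $M_0$ in two ways. First, let the demonstrator choose all actions uniformly, which makes the model compatible with $\mathcal G$. Second, let each other node take a uniform value with probability $\eta/|\mathbf V|$, independently. This changes the value of any policy by at most $\eta$, and makes the model $\gamma$-positive for some $\gamma>0$.

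Encrypt as in Lem. 3. The law of the low-dimensional variables is unchanged, so $\gamma$ does not depend on $L$ or $f$. In each $M_f$, the policy that decrypts and then follows the original expert has value at least $1-\eta$. The proof of Lem. 3 bounds the learner's average value by $2\eta+|\mathbf H|N/L$. Since $k=1$, averaging over $f$ gives
$$\mathbb E[\Delta(\hat\pi)-\nu^*]\ge1-3\eta-|\mathbf H|N/L.$$
The guarantee therefore requires $|\mathbf H|N\ge\eta L$, where we may take $L=\lfloor d/m_0\rfloor$. ∎

## B RELATED WORK AND CONTRIBUTIONS

**Causal imitation.** Kumor et al. (2021), extending Zhang et al. (2020), proved that the sequential $\pi$-backdoor criterion is necessary and sufficient for imitation when $P(\mathbf O)$ is known. Our level 0 addresses that question for rewards with observed arguments, and we do not claim that boundary as new. Ruan et al. (2023; 2024) developed causal IRL through identification and partial identification. Tagor et al. (2026) study scalable algorithms. These criteria do not separate the first three regimes of Thm. 1, because imitation is possible with unlimited data in all three.

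**Sample complexity.** The rate of Syed & Schapire (2008) is independent of the state space when transitions are known. The unseen-state obstruction in our introduction is that of Rajaraman et al. (2020). Robins & Ritov (1997) identified a related obstruction to causal estimation with high-dimensional confounders. Offline guarantees for large state spaces have been obtained from a class containing the expert's policy (Foster et al., 2024) or from a class of action-value functions (Moulin et al., 2025; Viano et al., 2026). Our learner is given neither class.

**Techniques.** Alg. 2 combines MWAL with trajectory splicing (Fonteneau et al., 2010), sampled lookahead (Kearns et al., 2002), backward moment matching (Swamy et al., 2023) and pessimism (Rashidinejad et al., 2021). The form of $\beta$ follows Audibert & Bubeck (2009). The chains of keys in Lem. 2 adapt the parity constructions of Kumor et al. (2021), and the tags are one-time authentication codes (Wegman & Carter, 1981). The idea of forcing a decision to relay information faithfully also appears in the completeness proof of van Merwijk et al. (2022).

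**Contributions.** To our knowledge, Thm. 1 is the first necessary and sufficient graphical condition for dimension-free imitation from reward features. Its new ingredients are the test of Alg. 1, the low-dimensional transition structure obtained whenever the test passes, and the hard family obtained whenever it fails.
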